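# Realized Robustness of Γ-Robust Network Designs under Independent Demands: Guarantees, Worst-Case Networks, and Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster, Kutschka, and Raack evaluate a Γ-robust network design by the share of the actual traffic that it can carry. On measured data they find that a budget Γ between 1 and 5 is enough. We determine how far this finding extends when demands are independent and their means are the nominal values.

If every commodity uses at most L links, the expected traffic loss has a bound that depends on ln L/(Γ−1) and, relative to the traffic volume, not on the number of commodities. For any fixed demand distribution, shared by all commodities up to scale, we show that this bound is asymptotically exact as L → ∞, uniformly for 1 ≤ Γ ≤ L. The matching examples are networks of size polynomial in L with a unique optimal design. Consequently, for every fixed nontrivial loss target, a budget of order log n is necessary and sufficient on networks with n nodes. In the worst case, a constant budget is asymptotically no better than planning for the nominal demand.

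## 1 Introduction

A planner who uses the uncertainty model of Bertsimas and Sim [2] has to choose one number, the budget Γ of demands that may peak at the same time. A small budget saves capacity and a large one protects traffic. It is therefore important to know what a given budget guarantees.

Koster, Kutschka, and Raack [9] study this question experimentally for network design with static routing. They use mean demands as nominal values and 95% percentiles as peaks. They then measure the *realized robustness* of a design, which is the largest share of a traffic matrix that fits into the installed capacities along the planned routes. On networks with 66 and 231 commodities, they conclude that budgets between 1 and 5 give nearly complete protection.

The standard theory suggests budgets that grow with the number of commodities. For N independent symmetric deviations within the prescribed intervals, a constraint is violated with probability at most $\exp(-\Gamma^2/2N)$ [2]. By the central limit theorem, a budget of order $\sqrt N$ is needed to make the violation probability small. Bertsimas, den Hertog, and Pauphilet [3] extend such bounds to general uncertainty sets, and Poss [12] lets the budget depend on the solution. These results concern the probability of an overload, whereas realized robustness concerns the amount of traffic lost, with all links taken into account together.

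Unserved demand has been analyzed for flexible production systems [4, 10], where the design variable is a sparse bipartite graph. Overloads of shared links are the subject of the theory of effective bandwidths [7]. We know of no earlier sharp bound on the realized robustness of Γ-robust designs.

**Contributions of this paper.** Write a demand as $\bar d+\xi\hat d$, with nominal value $\bar d$, peak $\bar d+\hat d$, and $\mathbb E\xi=0$. For $\theta>0$ let

$$\tau(\theta):=\max\{\tau\in[0,1]:\ \mathbb E\,e^{\theta\min(\xi,\tau)}\le 1\},\qquad \psi(\theta):=\mathbb E\,(\xi-\tau(\theta))^+. \tag{1}$$

Suppose the demands are independent and have one fixed distribution up to scale. We prove that the worst expected loss of a Γ-robust design in which each commodity uses at most L links is

$$(1+o(1))\;\psi\!\left(\frac{\ln L}{\Gamma}\right)\sum_k\hat d^k\qquad (L\to\infty,\ 1\le\Gamma\le L).$$

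The upper bound has a non-asymptotic form that holds for every feasible design and allows different distributions for different commodities. The main result is the lower bound, which holds for the *unique optimal* design of a network of polynomial size. Thus the conclusion of [9] extends to arbitrary networks with independent demands if the budget grows logarithmically, and it fails for every slower growth.

Several ingredients are borrowed. The upper bound uses the martingale proof of Lundberg's inequality, as in Kingman [8]. The lower bound uses the classical exponential change of measure. Our network is a weighted variant of the alternation product of Hesse [6] and of Abboud and Bodwin [1], whose three-factor form is studied by Lu et al. [11]. Replacing its nodes by gadgets follows an idea of [1].

**Outline.** Section 2 describes the model and the function ψ. Section 3 proves the upper bound and Section 4 the lower bound. In Section 5 we combine the two and derive the budget needed for a given loss target. Section 6 contains concluding remarks.

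## 2 Designs and Their Realized Robustness

### 2.1 The model

We use the model of [9]. Let $G=(V,E)$ be a simple connected undirected graph with link costs $\kappa_e>0$. Each commodity $k\in K$ has terminals $s^k,t^k$, a nominal demand $\bar d^k>0$, and a deviation $\hat d^k>0$. We write $\hat d(K):=\sum_k\hat d^k$, and similarly for other vectors.

A *design* $(x,y)$ consists of capacities $x\in\mathbb Z_+^E$ and a unit $s^k$–$t^k$ flow $y^k$ for each commodity. The sum of the flows of commodity k in the two directions of link e is denoted by $y_e^k$. For an integer $\Gamma\ge0$, the design is *Γ-robust* if

$$\sum_{k\in K}\bar d^ky_e^k+\sum_{k\in Q}\hat d^ky_e^k\le x_e\qquad\forall e\in E,\ Q\subseteq K,\ |Q|\le\Gamma. \tag{2}$$

It is *optimal* if it minimizes $\sum_e\kappa_ex_e$ among the Γ-robust designs. Let $E_k:=\{e:y_e^k>0\}$. The *length* of the design is $\max_k|E_k|$. It is at most $|E|$, and for single-path routing it is the largest hop count.

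**Traffic loss.** The loss of a design under a demand vector $d\ge0$ is

$$\operatorname{loss}(d):=\min\Big\{\sum_{k}z^k:\ \sum_k(d^k-z^k)y_e^k\le x_e\ \ \forall e\in E,\quad 0\le z\le d\Big\}. \tag{3}$$

The quantity $1-\operatorname{loss}(d)/d(K)$ formalizes the realized robustness that is described verbally in [9, Section 4.3].

**Random demands.** Throughout, the design is fixed first, and the demands are

$$d^k=\bar d^k+\xi^k\hat d^k\ge0,$$

where the $\xi^k$ are independent, have mean zero, and are not almost surely zero. We allow $\xi^k>1$, since a demand may exceed a peak defined by a percentile. The lost share of the expected traffic is $\mathbb E\operatorname{loss}(d)/\bar d(K)$.

A *profile* $(\beta,\xi)$ consists of a rational $\beta>0$ and a nonconstant random variable $\xi\ge-\beta$ with mean zero. An instance *has this profile* if $\bar d^k=\beta\hat d^k$ and $\xi^k$ is distributed as ξ for all k.

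### 2.2 Capped demands

The value $\psi(\theta)$ in (1) is the expected traffic, in units of $\hat d$, that is removed by capping a demand at $\bar d+\tau(\theta)\hat d$. It lies between

$$\psi_{\min}:=\mathbb E(\xi-1)^+\qquad\text{and}\qquad\psi_{\max}:=\mathbb E\,\xi^+.$$

We set $\tau(\infty):=0$ and $\Phi(\theta,\tau):=\mathbb E\,e^{\theta\min(\xi,\tau)}$. Note that $\mathbb E\min(\xi,\tau(\theta))=-\psi(\theta)$.

**Lemma 2.1.** *Let ξ be nonconstant, bounded below, and of mean zero.*

*(a) The function τ is nonincreasing, and ψ is positive and nondecreasing. If $\tau(\theta)<1$, then $\Phi(\theta,\tau(\theta))=1$.*

*(b) There is a constant $C=C(\xi)$ such that $\theta\tau(\theta)\le C$ for all θ. Hence $\psi(\theta)\ge\psi_{\max}-C/\theta$.*

*(c) The ratio $\psi(\theta)/\theta$ is nonincreasing, and ψ and τ are continuous.*

*(d) We have $\psi(\theta)\le\max\{\psi_{\min},\ \theta\operatorname{Var}(\xi)/2\}$. If $\xi\le1$, then $\psi(\theta)/\theta\to\operatorname{Var}(\xi)/2$ as $\theta\to0$.*

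*Proof.* (a) The function $\Phi(\theta,\cdot)$ is continuous and nondecreasing, and $\Phi(\theta,0)<1$. So $\tau(\theta)$ is well defined, and $\Phi(\theta,\tau(\theta))=1$ if $\tau(\theta)<1$. For $\theta<\theta'$, Jensen's inequality gives $\Phi(\theta,\tau)\le\Phi(\theta',\tau)^{\theta/\theta'}$, which proves monotonicity. Since $\mathbb Ee^{\theta\xi}>1$, we have $\mathbb P(\xi>\tau(\theta))>0$, and so $\psi(\theta)>0$.

(b) Choose $a\in(0,1]$ with $p:=\mathbb P(\xi\ge a)>0$. Since $\min(a,\tau)\ge a\tau$ for $\tau\in[0,1]$, we have $p\,e^{a\theta\tau(\theta)}\le1$. Take $C:=\ln(1/p)/a$.

(c) Let $\theta<\theta'$ and $\alpha:=\theta/\theta'$. Write $\tau,\psi$ and $\tau',\psi'$ for the values at θ and θ′. We must show $\alpha\psi'\le\psi$. If $\tau'=1$, then $\psi=\psi'$, so assume $\tau'<1$. Put $X:=\min(\xi,\tau)$, $X':=\min(\xi,\tau')$, and $Y:=\theta'X'$. Then $\mathbb Ee^Y=1$.

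Wherever $X\ne X'$ we have $X'=\tau'$. Hence $e^{\theta X}-e^{\theta X'}\ge\theta e^{\theta\tau'}(X-X')$, and taking expectations gives

$$\theta e^{\theta\tau'}(\psi'-\psi)\le1-\mathbb Ee^{\alpha Y}=\mathbb Ef(Y),\qquad f(u):=1-e^{\alpha u}+\alpha(e^u-1).$$

We have $f(0)=0$, and convexity of the exponential function yields

$$\begin{aligned}-f'(u)&=\alpha(e^{\alpha u}-e^u)\le\alpha(1-\alpha)(1-e^u)&&\text{for }u\le0,\\ f'(u)&=\alpha e^{\alpha u}(e^{(1-\alpha)u}-1)\le\alpha(1-\alpha)e^{\theta\tau'}(e^u-1)&&\text{for }0\le u\le\theta'\tau'.\end{aligned}$$

By integration, $f(Y)\le\alpha(1-\alpha)e^{\theta\tau'}(e^Y-1-Y)$. As $\mathbb E(e^Y-1-Y)=\theta'\psi'$, we obtain $\psi'-\psi\le(1-\alpha)\psi'$, which is the claim.

Together with (a), this shows that ψ is continuous. Continuity of τ follows from $\psi'-\psi\ge(\tau-\tau')\,\mathbb P(\xi>\tau)$, because the last factor is positive and nondecreasing in θ.

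(d) If $\tau=1$, then $\psi=\psi_{\min}$. Otherwise let $\lambda:=e^{\theta(X-\tau)}\in(0,1]$, so that $\mathbb E\lambda=e^{-\theta\tau}$. The function $s\ln s$ has second derivative at least 1 on $(0,1]$. Therefore

$$\theta\,\mathbb E(\lambda X)=\mathbb E(\lambda\ln\lambda)-(\mathbb E\lambda)\ln\mathbb E\lambda\ge\operatorname{Var}(\lambda)/2.$$

Since $\lambda=1$ wherever $\xi\neq X$, the Cauchy–Schwarz inequality gives

$$\psi=\mathbb E(\lambda\xi)-\mathbb E(\lambda X)\le\sqrt{\operatorname{Var}(\xi)\operatorname{Var}(\lambda)}-\frac{\operatorname{Var}(\lambda)}{2\theta}\le\frac{\theta\operatorname{Var}(\xi)}2.$$

If $\xi\le1$, then ξ is bounded and $\tau(\theta)<1$ for all θ. Thus $\theta\psi=\mathbb E(e^{\theta X}-1-\theta X)=\theta^2\,\mathbb EX^2/2+O(\theta^3)$ as $\theta\to0$. Moreover $\mathbb E|X-\xi|=\psi\to0$, so $\mathbb EX^2\to\operatorname{Var}(\xi)$. □

## 3 Guarantees for Every Γ-Robust Design

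We first show that capped demands rarely overload a link, however many commodities use it.

**Lemma 3.1.** *Let $(x,y)$ be Γ-robust with $\Gamma\ge1$, and let $\theta>0$. Let $X^k\le1$, $k\in K$, be independent with $\mathbb Ee^{\theta X^k}\le1$. For every link e, the event*

$$\sum_k(\bar d^k+X^k\hat d^k)\,y_e^k>x_e \tag{4}$$

*has probability at most $e^{-\theta\Gamma}$. For each $k_0\in K$, it is contained in an event of probability at most $e^{-\theta(\Gamma-1)}$ that depends only on the $X^k$ with $k\ne k_0$.*

*Proof.* Number the commodities so that the weights $a_k:=\hat d^ky^k_e$ are nonincreasing, and put $a_k:=0$ for $k>|K|$. With $S_j:=X^1+\dots+X^j$, summation by parts gives

$$\sum_ka_kX^k=\sum_{j=1}^{|K|}(a_j-a_{j+1})S_j,\qquad\sum_{k\le\Gamma}a_k=\sum_{j=1}^{|K|}(a_j-a_{j+1})\min(j,\Gamma).$$

By (2), the event (4) implies that the first sum exceeds the second. Since $S_j\le j$, this forces $\max_jS_j>\Gamma$. The sequence $e^{\theta S_j}$ is a nonnegative supermartingale starting at 1, so the maximal inequality bounds the probability by $e^{-\theta\Gamma}$.

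Replacing $X^{k_0}$ by 0 lowers each $S_j$ by at most 1. The same argument with threshold $\Gamma-1$ proves the second statement. □

Let $\tau_k$ and $\psi_k$ be the functions (1) for $\xi^k$.

**Theorem 3.2.** *Let $\Gamma,L\ge2$, and let Z be exponentially distributed with mean 1. Every Γ-robust design of length at most L satisfies*

$$\mathbb E\operatorname{loss}(d)\ \le\ \sum_k\hat d^k\,\mathbb E\,\psi_k\!\left(\frac{\ln L+Z}{\Gamma-1}\right)\ \le\ \Big(1+\frac1{\ln L}\Big)\sum_k\hat d^k\,\psi_k\!\left(\frac{\ln L}{\Gamma-1}\right). \tag{5}$$

*Proof.* Put $\theta^*:=\ln L/(\Gamma-1)$ and consider the capped demands

$$d^k(\theta):=\bar d^k+\hat d^k\min(\xi^k,\tau_k(\theta))\in[0,d^k].$$

They are continuous and nonincreasing in θ, and $d^k(\infty)\le\bar d^k$. For each link e there is hence a least $\Theta_e\in[\theta^*,\infty]$ such that $\sum_kd^k(\Theta_e)y_e^k\le x_e$.

Let commodity k send $d^k(\Theta^k)$, where $\Theta^k:=\max_{e\in E_k}\Theta_e$. By monotonicity this respects all capacities, so

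$$\operatorname{loss}(d)\le\sum_k\hat d^k\big(\xi^k-\tau_k(\Theta^k)\big)^+.$$

For $\theta\ge\theta^*$, the second part of Lemma 3.1 and a union bound over $E_k$ give

$$\mathbb P(\Theta^k>\theta\mid\xi^k)\le Le^{-\theta(\Gamma-1)}=\mathbb P\Big(\frac{\ln L+Z}{\Gamma-1}>\theta\Big).$$

Thus, given $\xi^k$, the variable $\Theta^k$ is stochastically dominated by $(\ln L+Z)/(\Gamma-1)$, with Z independent of $\xi^k$. Since $(\xi^k-\tau_k(\theta))^+$ is nondecreasing in θ, the first inequality follows.

By Lemma 2.1(c), $\psi_k((\ln L+Z)/(\Gamma-1))\le(1+Z/\ln L)\,\psi_k(\theta^*)$. This gives the second inequality. □

Inserting Lemma 2.1(d) into the first bound in (5) yields an explicit estimate.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2,*

$$\mathbb E\operatorname{loss}(d)\le\sum_k\mathbb E(d^k-\bar d^k-\hat d^k)^++\frac{1+\ln L}{2(\Gamma-1)}\sum_k\frac{\operatorname{Var}(d^k)}{\hat d^k}.$$

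*In particular, if $|d^k-\bar d^k|\le\hat d^k\le\bar d^k$ for all k, then the lost share of the expected traffic is at most $(1+\ln L)/(2(\Gamma-1))$.*

**Remark 3.4.** In [9], the success of small budgets is read as evidence that few demands peak together. Corollary 3.3 shows that a small loss with $\Gamma\ll|K|$ does not by itself imply this. If each $\xi^k$ is $\pm1$ with equal probability, about half of all demands are at their peak, yet the bound on the lost share does not depend on $|K|$.

## 4 Worst-Case Networks

The proof of Theorem 3.2 charges each commodity for the worst link on its route. To show that this is necessary we have to overcome two difficulties.

First, the constraints (2) reward the merging of routes. A feasible routing in which each commodity meets new competitors on many links therefore need not be optimal. Section 4.1 constructs a network in which such a routing is the unique optimum.

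Second, the linear program (3) can relieve several overloaded links at once by reducing a single commodity. Section 4.2 shows that this brings no asymptotic gain on our network.

### 4.1 The network

We use the following theorem of Erdős and Sachs [5]: for all $\Delta,g\ge3$ there is a Δ-regular graph of girth at least g with at most $\Delta^g$ nodes. Its bipartite double cover is Δ-regular, has girth at least g, and has at most $\Delta^g$ nodes on each side.

**Proposition 4.1.** *For every rational $\beta>0$ there is a constant $c_0$ with the following property. For all integers $h\ge1$ and $N\ge\Gamma\ge1$ there is an instance with at most $(2hN)^{c_0}$ nodes, in which all commodities have the same values $\hat d$ and $\bar d=\beta\hat d$, and which has a unique optimal Γ-robust design. This design routes each commodity on a single path with $4h$ links. Moreover, there is a set of links, called narrow, such that:*

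*(i) every narrow link carries exactly N commodities and has capacity $N\bar d+\Gamma\hat d$;*

*(ii) every commodity uses exactly h narrow links;*

*(iii) two commodities share at most one narrow link.*

*Proof.* **Parameters.** Let $\bar d,\hat d$ be positive integers with ratio β. Put $g:=\lceil1/\beta\rceil+3$, choose an integer $q\ge4$ with $2^{q-4}\ge6qg/\beta$, and put $D:=qg$. These numbers depend only on β. Further let

$$r:=2hN,\qquad\Delta:=r^q\ge\frac{6Dr^4}{\beta},\qquad M:=3hDr^2,\qquad\kappa_0:=\frac{\beta}{2h(1+\beta)}.$$

Take a Δ-regular bipartite graph F of girth at least g whose sides $A_1,A_2$ each have at most $\Delta^g=r^D$ nodes. Let $A_3$ be a set of size N. Label the elements of each $A_j$ injectively by vectors in $\{0,\dots,r-1\}^D$. In calculations we identify elements with their labels.

**Links.** Let $U:=(\mathbb Z/hr\mathbb Z)^D$. Start with nodes $(t,u)$ for $0\le t\le3h$ and $u=(u_1,u_2,u_3)\in U^3$. Let $t=3i+j$ with $0\le i<h$ and $j\in\{1,2,3\}$. For every u and every $a\in A_j$, join $(t-1,u)$ to $(t,u')$, where $u'$ arises from u by adding a to $u_j$. We call this link a *trunk* of level t, type j, and label a. Its cost is $M+\|a\|_2^2$.

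Now replace each node $(3i+1,u)$ by a copy of F. The node has exactly one incoming trunk for each $a\in A_1$ and one outgoing trunk for each $a\in A_2$. Attach each of these trunks to the corresponding node of the copy. The links inside the copies are the narrow links, and they have cost $\kappa_0$. The graph has at most $(3h+1)(hr)^{3D}\cdot2r^D\le r^{7D+3}$ nodes.

**Commodities.** For each $u\in U^3$, each edge $a_1a_2$ of F with $a_1\in A_1$, and each $a_3\in A_3$, there is a commodity k from $(0,u)$ to $(3h,\,u+h(a_1,a_2,a_3))$. Its *designated path* $P_k$ takes the label $a_j$ at every level of type j, and the link $a_1a_2$ in every copy of F that it visits. It has $3h$ trunks and h narrow links.

Let $K_e$ be the set of commodities whose designated path contains e, and let $N_e:=|K_e|$. A commodity is determined by $(a_1,a_2,a_3)$ and its position in any one layer. Hence $N_e=N$ for narrow links, $N_e=\Delta N$ for trunks of types 1 and 2, and $N_e=|E(F)|\ge\Delta^2$ for trunks of type 3. In particular, $N_e\ge\Delta\Gamma$ for all trunks.

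Suppose two designated paths share narrow links in layers $3i+1$ and $3i'+1$ with $i\ne i'$. Then they have the same $a_1$ and $a_2$, and their third labels satisfy $(i'-i)(a_3-a_3')\equiv0\pmod{hr}$. All coordinates on the left are smaller than $hr$ in absolute value. So $a_3=a_3'$, and the commodities coincide. This proves (iii) for the designated paths.

**A lower bound on the cost.** The *designated design* routes k on $P_k$ and installs the integral capacities $x_e=N_e\bar d+\Gamma\hat d$. It is Γ-robust. For an arbitrary Γ-robust design, average (2) over all Γ-element subsets $Q\subseteq K_e$, multiply by $\kappa_e$, and sum over e. This gives

$$\sum_e\kappa_ex_e\ge\bar d\sum_k\sum_e\ell_e^ky_e^k,\qquad\ell_e^k:=\begin{cases}\kappa_e\big(1+\frac{\Gamma}{\beta N_e}\big)&e\in P_k,\\ \kappa_e&e\notin P_k.\end{cases} \tag{6}$$

The designated design attains equality. All lengths $\ell_e^k$ are positive. By flow decomposition, the designated design is therefore the unique optimum if each $P_k$ is the unique shortest $s^k$–$t^k$ path for $\ell^k$.

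**Shortest paths.** The trunks of $P_k$ have total cost

$$T=3hM+h\sum_{j=1}^3\|a_j\|_2^2<(3h+1)M\le3Dr^4.$$

Consequently

$$\ell^k(P_k)\le T+\frac{T}{\beta\Delta}+h\kappa_0\Big(1+\frac1\beta\Big)<T+1.$$

Let P be an $s^k$–$t^k$ path with $\ell^k(P)\le\ell^k(P_k)$. Trunk costs are integers, so the trunks of P cost at most T. Hence P has at most $3h$ trunks. Each level separates $s^k$ from $t^k$, so P has exactly one trunk of each level and traverses them in order.

Let $b_1,\dots,b_h$ be the labels of its trunks of type j. Their sum is congruent to $ha_j$ modulo $hr$. The coordinates of both vectors lie in $[0,hr)$, so the two vectors are equal. It follows that

$$\sum_i\|b_i\|_2^2=h\|a_j\|_2^2+\sum_i\|b_i-a_j\|_2^2.$$

As the trunks of P cost at most T, all $b_i$ equal $a_j$, for each j. Thus P and $P_k$ have the same trunks.

In each copy of F that it visits, P must therefore go from $a_1$ to $a_2$. The direct link has length at most $(1+1/\beta)\kappa_0$. Every other path has length at least $(g-1)\kappa_0$, which is larger. Hence $P=P_k$.

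Finally, if the graph is disconnected, keep one component that contains a commodity. This preserves all stated properties. □

### 4.2 A lower bound on the loss

We construct a random dual solution of (3) in which the price of a narrow link is exponential in its capped load.

Fix a profile and a value θ with $\tau:=\tau(\theta)<1$. Put $Y:=\theta\min(\xi,\tau)$, so that $\mathbb Ee^Y=1$. Let $\tilde Y_1,\tilde Y_2,\dots$ be independent with the tilted distribution, defined by $\mathbb E\varphi(\tilde Y_i)=\mathbb E\,e^Y\varphi(Y)$.

**Lemma 4.2.** *Let $0<\eta<1$ and $b\ge\theta\Gamma$, and put*

$$w:=\frac{e^b}{h},\qquad p:=\mathbb P\big(\theta\Gamma\le\theta\tau+\tilde Y_1+\dots+\tilde Y_{N-1}\le b\big).$$

*Under this profile, the design of Proposition 4.1 satisfies*

$$\frac{\mathbb E\operatorname{loss}(d)}{\hat d(K)}\ \ge\ (1-\eta)\,p\,\psi(\theta)-\frac{\beta w}{\eta}\exp\Big(-\frac{\eta^2}{2w}\Big). \tag{7}$$

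*Proof.* Let z be optimal in (3), measured in units of $\hat d$. Then $0\le z^k\le\beta+\xi^k$. By (i), every narrow link e satisfies

$$\sum_{k\in K_e}z^k\ge\sum_{k\in K_e}\xi^k-\Gamma. \tag{8}$$

Put $Y^k:=\theta\min(\xi^k,\tau)$ and $T_e:=\sum_{k\in K_e}Y^k$. Define link and path prices by

$$\lambda_e:=\frac{1-\eta}{h}\,e^{T_e-\theta\tau}\,\mathbf 1[\theta\Gamma\le T_e\le b],\qquad\Lambda^k:=\sum_{e\in P_k\text{ narrow}}\lambda_e.$$

If $\lambda_e>0$, then $\sum_{k\in K_e}\min(\xi^k,\tau)\ge\Gamma$. In that case the right side of (8) is at least $\sum_{k\in K_e}(\xi^k-\tau)^+$. Multiplying by $\lambda_e$ and summing over the narrow links gives $\sum_k\Lambda^kz^k\ge\sum_k\Lambda^k(\xi^k-\tau)^+$. Since $\Lambda^kz^k\le z^k+(\Lambda^k-1)^+(\beta+\xi^k)$, we obtain

$$\sum_kz^k\ge\sum_k\Big(\Lambda^k(\xi^k-\tau)^+-(\Lambda^k-1)^+(\beta+\xi^k)\Big). \tag{9}$$

Fix k and condition on $\xi^k$. By (ii) and the definition of the tilted variables, which we take independent of the demands,

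$$\mathbb E(\Lambda^k\mid\xi^k)=(1-\eta)\,e^{Y^k-\theta\tau}\;\mathbb P\big(\theta\Gamma\le Y^k+\tilde Y_1+\dots+\tilde Y_{N-1}\le b\ \big|\ \xi^k\big).$$

This is always at most $1-\eta$, and it equals $(1-\eta)p$ if $\xi^k>\tau$. So the first term for k in (9) has expectation $(1-\eta)p\,\psi(\theta)$.

By (iii), the sets $K_e\setminus\{k\}$ for the narrow links of $P_k$ are disjoint. Given $\xi^k$, the summands of $\Lambda^k$ are thus independent, and they lie in $[0,w]$. Convexity gives $e^{\eta\lambda_e/w}\le1+(e^\eta-1)\lambda_e/w$. Using $t^+\le(w/\eta)e^{\eta t/w}$, we get

$$\mathbb E\big((\Lambda^k-1)^+\mid\xi^k\big)\le\frac w\eta\exp\Big(\frac{(1-\eta)(e^\eta-1)-\eta}{w}\Big)\le\frac w\eta\exp\Big(-\frac{\eta^2}{2w}\Big).$$

The last step uses $(1-\eta)e^\eta\le1-\eta^2/2$. Since $\beta+\xi^k$ is nonnegative with mean β, inequality (7) follows from (9). □

It remains to choose N so that p is close to 1.

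**Theorem 4.3.** *Fix a profile $(\beta,\xi)$ and $0<\delta<1$. There are constants $c=c(\beta)$ and $L_0=L_0(\beta,\xi,\delta)$ such that the following holds for all integers $L\ge L_0$ and $1\le\Gamma\le L$. Some instance with this profile and at most $L^c$ nodes has a unique optimal Γ-robust design. This design uses single paths of at most L links and satisfies*

$$\mathbb E\operatorname{loss}(d)\ge(1-\delta)\,\psi\!\left(\frac{\ln L}{\Gamma}\right)\hat d(K).$$

*Proof.* Put

$$\eta:=\delta/7,\qquad B:=(1-4\eta)\ln L,\qquad\theta:=B/\Gamma,\qquad\tau:=\tau(\theta).$$

By Lemma 2.1(c), $\psi(\theta)\ge(1-4\eta)\psi(\ln L/\Gamma)$. It therefore suffices to obtain an expected loss of $(1-3\eta)\psi(\theta)\hat d(K)$. Below, L is sufficiently large in terms of the profile and η only. In particular, $\theta\ge1/L$.

If $\tau=1$, take a star with Γ links and one commodity between the ends of each link, with integers $\hat d$ and $\bar d=\beta\hat d$. The unique optimal design installs $\bar d+\hat d$ on every link. Its expected loss is $\psi_{\min}\hat d(K)=\psi(\theta)\hat d(K)$.

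Now let $\tau<1$. We first estimate the moments of $\tilde Y_1$. Put

$$\gamma(u):=ue^u-e^u+1=\int_0^use^s\,ds\ \ge0,\qquad m:=\mathbb E\tilde Y_1=\mathbb E\gamma(Y).$$

We have $\gamma(u)\ge e^uu^2/2$ for $u\le0$ and $\gamma(u)\ge u^2/2$ for $u\ge0$. By Lemma 2.1(b), $Y\le\theta\tau\le C$. Hence

$$m\le\min(\theta,C)\qquad\text{and}\qquad\mathbb E\tilde Y_1^2=\mathbb E(Y^2e^Y)\le2e^Cm. \tag{10}$$

Fix $a>0$ with $\mathbb P(\xi\le-a)>0$. As γ is decreasing on the negative axis,

$$m\ge\mathbb P(\xi\le-a)\,\gamma(-a/L)=\Omega(L^{-2}).$$

Apply Proposition 4.1 and Lemma 4.2 with

$$h:=\lfloor L/4\rfloor,\qquad N:=1+\lceil(1+\eta)B/m\rceil,\qquad b:=(1+3\eta)B.$$

The bounds on m give $\Gamma\le N\le L^3$. So the proposition applies, and the network has at most $L^{4c_0}$ nodes.

By (10), the mean of $\theta\tau+\tilde Y_1+\dots+\tilde Y_{N-1}$ lies between $(1+\eta)B$ and $(1+\eta)B+2C\le(1+2\eta)B$. Its variance is at most $2e^C(N-1)m\le4e^CB$. Chebyshev's inequality gives

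$$p\ge1-\frac{4e^C}{\eta^2B}\ge1-\eta.$$

Finally, $b\le(1-\eta)\ln L$, so $w\le5L^{-\eta}$ and the last term of (7) is $o(1/L)$. By Lemma 2.1, $\psi(\theta)\ge\psi(1/L)\ge\psi(1)/L>0$. The last term of (7) is thus at most $\eta\psi(\theta)$. The right side of (7) is then at least $((1-\eta)^2-\eta)\psi(\theta)\ge(1-3\eta)\psi(\theta)$. □

## 5 Choosing the Budget

Fix a profile. Let $W(\Gamma,L)$ be the supremum of $\mathbb E\operatorname{loss}(d)/\hat d(K)$ over all instances with this profile and all their Γ-robust designs of length at most L. The corresponding lost share of the expected traffic is $W(\Gamma,L)/\beta$.

Two reference values are immediate. For nominal designs ($\Gamma=0$) the worst case is $\psi_{\max}$, and for all-peak designs ($\Gamma=|K|$) it is $\psi_{\min}$. The upper bounds follow by capping every demand at its nominal or peak value, respectively. A single link with one commodity attains them.

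**Theorem 5.1.** *For every fixed profile, as $L\to\infty$ and uniformly for $1\le\Gamma\le L$,*

$$W(\Gamma,L)=(1+o(1))\,\psi\!\left(\frac{\ln L}{\Gamma}\right).$$

*The same holds if the supremum is restricted to unique optimal designs of networks with at most $L^{c(\beta)}$ nodes.*

*Proof.* The lower bound is Theorem 4.3. For $\Gamma\ge\sqrt{\ln L}$, Theorem 3.2 and Lemma 2.1(c) give

$$W(\Gamma,L)\le\Big(1+\frac1{\ln L}\Big)\frac{\Gamma}{\Gamma-1}\,\psi\!\left(\frac{\ln L}\Gamma\right).$$

For $\Gamma<\sqrt{\ln L}$ we have $W(\Gamma,L)\le\psi_{\max}$, while $\psi(\ln L/\Gamma)\ge\psi_{\max}-C/\sqrt{\ln L}$ by Lemma 2.1(b). □

Parts (b) and (d) of Lemma 2.1 now describe the two ends of the range.

**Corollary 5.2.** *Let $L\to\infty$. If $\Gamma=o(\ln L)$, then $W(\Gamma,L)\to\psi_{\max}$, the worst-case loss of nominal designs. If $\xi\le1$, $\Gamma/\ln L\to\infty$, and $\Gamma\le L$, then*

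$$W(\Gamma,L)=(1+o(1))\,\frac{\operatorname{Var}(\xi)\,\ln L}{2\Gamma}.$$

Next consider a loss target ε with $\psi_{\min}<\varepsilon<\psi_{\max}$. Define $\tau_\varepsilon\in(0,1)$ and $\theta_\varepsilon>0$ by

$$\mathbb E(\xi-\tau_\varepsilon)^+=\varepsilon,\qquad\Phi(\theta_\varepsilon,\tau_\varepsilon)=1.$$

The variable $\min(\xi,\tau_\varepsilon)$ is bounded, has negative mean, and is positive with positive probability. By strict convexity, $\theta_\varepsilon$ exists and is unique. Moreover, $\Phi(\theta,\tau_\varepsilon)$ is below 1 for $0<\theta<\theta_\varepsilon$ and above 1 for $\theta>\theta_\varepsilon$.

**Corollary 5.3.** *Fix a profile and a target $\psi_{\min}<\varepsilon<\psi_{\max}$.*

*(a) The least Γ with $W(\Gamma,L)\le\varepsilon$ is $(1+o(1))\ln L/\theta_\varepsilon$ as $L\to\infty$.*

*(b) Consider the instances with this profile and at most n nodes. The least Γ for which all their optimal Γ-robust designs satisfy $\mathbb E\operatorname{loss}(d)\le\varepsilon\hat d(K)$ is $\Theta(\log n)$.*

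*Proof.* For $\theta<\theta_\varepsilon$ we have $\tau(\theta)>\tau_\varepsilon$ and hence $\psi(\theta)<\varepsilon$. For $\theta>\theta_\varepsilon$ both inequalities are reversed. Part (a) follows from Theorem 5.1 and the monotonicity of ψ.

The upper bound in (b) is (a) with $L=n^2$. For the lower bound, choose δ with $(1-\delta)\psi(2\theta_\varepsilon)>\varepsilon$ and put $L:=\lfloor n^{1/c}\rfloor$. For large n, Theorem 4.3 rules out every budget $1\le\Gamma\le\ln L/(2\theta_\varepsilon)$. The budget 0 fails because $\varepsilon<\psi_{\max}$. □

When peaks are percentiles, as in [9], some traffic exceeds them. In this case there is a sharp threshold beyond which a larger budget hardly improves the worst case.

**Corollary 5.4.** *Suppose $\mathbb P(\xi>1)>0$, and let $\theta_0$ be the positive solution of $\mathbb Ee^{\theta\min(\xi,1)}=1$. Fix $0<\delta<1$.*

*(a) If $L\ge2$ and $\Gamma\ge1+(1+\delta)\ln L/\theta_0$, then $W(\Gamma,L)\le\psi_{\min}+L^{-\delta}$.*

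*(b) If $\Gamma\le(1-\delta)\ln L/\theta_0$, then $W(\Gamma,L)-\psi_{\min}$ stays above a positive constant as $L\to\infty$.*

*Proof.* As above, $\theta_0$ exists and is unique. We have $\psi(\theta)=\psi_{\min}$ for $\theta\le\theta_0$, and $\psi_{\min}<\psi(\theta)\le\psi_{\min}+1$ for $\theta>\theta_0$.

In (a), the argument of ψ in the first bound of (5) exceeds $\theta_0$ with probability $Le^{-\theta_0(\Gamma-1)}\le L^{-\delta}$. In (b), Theorem 5.1 gives $\liminf W(\Gamma,L)\ge\psi(\theta_0/(1-\delta))>\psi_{\min}$. □

**Examples.** For on–off traffic, where $\beta=1$ and $\xi=\pm1$ with equal probability, (1) gives

$$\psi(\theta)=\frac12\Big(1-\frac{\ln(2-e^{-\theta})}{\theta}\Big).$$

For any fixed Γ, there are thus optimal designs that lose arbitrarily close to half of the traffic. With $\Gamma\sim\ln L$ the worst-case lost share tends to about 25.5%, and with $\Gamma\sim10\ln L$ to about 4.5%.

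For exponentially distributed demands, a peak of three times the mean is almost exactly the 95% percentile. Here $\theta_0=2s$, where $s\in(0,1)$ solves $1-se^{-3(1-s)}=(1-s)e^s$. This gives $\theta_0\approx0.274$, so the threshold in Corollary 5.4 is about $3.65\ln L$.

## 6 Concluding Remarks

We determined the asymptotic worst-case traffic loss of Γ-robust designs for independent demands with a common profile. It depends on the budget through $\ln L/\Gamma$. On networks with short routes, a budget independent of the number of commodities meets any fixed target above $\psi_{\min}$, which agrees qualitatively with the experiments in [9]. On general networks no constant budget meets a target below $\psi_{\max}$. Since our examples have unique optima, this cannot be changed by a stronger formulation or by a different choice among optimal solutions.

The results have three limitations. First, independence cannot simply be dropped: if all $\xi^k$ coincide and identical commodities share one link at which (2) is tight, the normalized loss is at least $\mathbb E(\xi-\Gamma/|K|)^+$. Measured traffic is correlated, so our bounds are not numerical predictions for it. Second, the exponent c in our construction is large, and Corollary 5.3(b) gives only the order of the required budget in terms of n. Third, we have not determined the exact worst case for fixed L.
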